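\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Minimal Busy Cycles and the Boundary\\ of the Stability Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a system can be evacuated when its arrivals are not switched off. We treat single-hop switched systems with deterministic service and bounded, nondegenerate i.i.d.\ arrivals. At load $1-\epsilon$, the minimal mean time between empty instants under causal policies is $\epsilon^{-p+o(1)}$, where $p$ solves an extremal problem involving only the corner of the stability region and the arrival covariance. At load one, a causal policy can empty the system infinitely often if $p<2$, and none can if $p>2$. For a class of corners that covers the input-queued switch, we also find the exponent for policies that know the future arrivals. It is smaller than $p$ exactly when the bottleneck constraints are linearly dependent.
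\end{abstract}

\section{Introduction}

We study a slotted system with $n$ input queues, in which a policy selects one of finitely many service vectors in every slot. Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} showed, for a much wider class of systems, that the stability region is $\{\lambda:\hat T(\lambda)\le1\}$. Here $\hat T$ is the growth rate of the minimal time needed to evacuate a backlog with the arrivals switched off. They stabilize the interior of the region by an epoch-based policy, which performs one evacuation after another, and they observe that knowledge of future arrivals does not enlarge the region.

We ask what becomes of the minimal evacuation time if the arrivals stay on. How fast does it grow as $\hat T(\lambda)$ approaches one? Can the system still be evacuated when $\hat T(\lambda)=1$? Does knowledge of the future help? For single-hop systems with deterministic service, and for bounded i.i.d.\ arrivals that have a nonsingular covariance and vanish with positive probability, we obtain the following answers.
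\begin{enumerate}
\item At load $1-\epsilon$ the minimal mean busy cycle of a causal policy is $\epsilon^{-p+o(1)}$. The number $2-p$ is the infimum of the degrees of the homogeneous subharmonic functions of the workload that increase with the load on each bottleneck. At load one the system can be emptied infinitely often if $p<2$, while for $p>2$ the backlog tends to infinity under every causal policy (Theorems \ref{thm:nec} and \ref{thm:suf}). With one or two bottlenecks, $p$ has a closed form (Theorem \ref{thm:values}).
\item If there are two or more bottlenecks, the mean busy cycle of the epoch-based policy is at least exponential in $1/\epsilon$ (Theorem \ref{thm:epoch}).
\item Suppose that every nonnegative vector in the workload space is the workload of some real nonnegative backlog. Then the exponent for anticipative policies is given by a Dirichlet eigenvalue (Theorem \ref{thm:ant}). It equals $p$ if the bottleneck constraints are linearly independent, and is strictly smaller otherwise (Theorem \ref{thm:gap}).
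\end{enumerate}
As an application, we exhibit a fully loaded $2\times2$ switch which an anticipative policy empties infinitely often, although its backlog tends to infinity under every causal policy. We do not decide the behavior at load one when the exponent is exactly $2$.

Questions of this kind have been studied for systems in which there is nothing to schedule. For separate single-server queues with correlated inputs, time reversal relates emptiness to the exit time of a random walk from an orthant \cite{GS}. Cygan and Kloas \cite{CK} and Peign\'e and Woess \cite{PW} obtained recurrence criteria in this way, with the help of the exit time estimates of Denisov and Wachtel \cite{DW}. These are the closest results known to us, and our treatment of anticipative policies starts from the same reversal. In two dimensions, recurrence under a fixed reflection rule is classical \cite{VW,W,FMM}. Here the dimension is arbitrary, and the optimization is over all policies of the discrete system.

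The reduction of a controlled network to its workload is due to Harrison and Van Mieghem \cite{HVM}; see Meyn \cite{Meyn}, who also discusses when a pathwise minimal workload exists. That literature, like the heavy traffic analysis of switched systems \cite{SW,MS}, is concerned with the typical size of the backlog. Busy cycles are governed by the rare occasions on which all bottlenecks are empty together. Spencer, Sudan and Xu \cite{SSX} found a large benefit from future information in a different problem, admission control.

The idea of defining a critical exponent through homogeneous subsolutions or supersolutions, and relating it to the recurrence of a controlled process, comes from Armstrong, Sirakov and Smart \cite{ASS}. There, and for the controlled walks of \cite{GPZ}, the controller chooses the variance. In our problem it pushes the workload in a cone of directions.

\subsection{Preliminaries}

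Inequalities, maxima and integer parts of vectors are taken coordinatewise, and $\one$ is the all-ones vector of $\R^n$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system and on exponents fixed in the course of a proof, but not on $\epsilon$, on time or on the policy. Terms $o(1)$ in exponents refer to $\epsilon\downarrow0$. A function $f$ has \emph{degree} $\alpha$ if $f(\rho w)=\rho^\alpha f(w)$ for all $\rho>0$.

\section{System Model and Admissible Policies}

The system has a finite set $\cG\subset\N^n$ of \emph{schedules}. It contains the unit vectors, and with each schedule it contains all smaller vectors of $\N^n$. The backlog evolves as
\[
Q(t+1)=Q(t)-\sigma(t)+A(t+1),\qquad \sigma(t)\in\cG,\quad \sigma(t)\le Q(t).
\]
To \emph{offer} a schedule $\sigma$ means to use $\min\{\sigma,Q(t)\}$. If the offered schedules are held fixed, the backlog is nondecreasing in the initial backlog and in the arrivals. A policy is \emph{causal} if $\sigma(t)$ depends only on the history up to time $t$ and on independent randomization. An \emph{anticipative} policy may use the entire arrival sequence.

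The minimal evacuation time $\bar T^*(k)$ of \cite{GPLT} is, for $k\ne0$, the least number of schedules with sum $k$. Rounding a fractional combination of schedules upwards shows that its growth rate $\hat T$ is the gauge of the polytope $\operatorname{conv}\cG$. Thus
\[
\hat T(r)=\max_j a_j\cdot r,
\]
where $a_j\ge0$ and the equations $a_j\cdot r=1$ describe the facets of the polytope that do not lie in coordinate hyperplanes.

\textbf{Statistical Assumptions}
\begin{enumerate}
\renewcommand{\theenumi}{SA\arabic{enumi}}
\item \label{SA1} The random vector $A\in\N^n$ is bounded, has a nonsingular covariance matrix $\Sigma$, and satisfies $\Pr(A=0)>0$. Its mean $\lambda$ satisfies $\hat T(\lambda)=1$.
\item \label{SA2} At load $1-\epsilon$, $0\le\epsilon<1$, the arrivals $A(t)$ are independent copies of a vector $A^\epsilon\in\N^n$ with mean $(1-\epsilon)\lambda$, which can be coupled with $A$ so that $A^\epsilon\le A$.
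\end{enumerate}
These assumptions are in force throughout. One obtains \ref{SA2}, for instance, by deleting each packet with probability $\epsilon$. Note that all $\lambda_i$ are positive and that $\Pr(A^\epsilon\ne A)\le C\epsilon$. We let $q_0$ be an upper bound for the coordinates of $A$ and of all schedules.

\begin{defn}
Let $Q(0)=0$. The \emph{busy cycle} is $\min\{t\ge1:Q(t)=0\}$. The infimum of its mean at load $1-\epsilon$ is denoted by $B(\epsilon)$ for causal policies and by $B^a(\epsilon)$ for anticipative policies.
\end{defn}

The minimal mean time needed to empty the system from a backlog $k\ne0$, with the arrivals on, lies between $B(\epsilon)$ and $B(\epsilon)\sum_ik_i$. The lower bound is monotonicity. For the upper bound, set the initial packets aside and serve one of them in the first slot of each cycle, which is otherwise unused. So it suffices to study busy cycles.

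The constraints with $a_j\cdot\lambda=1$ are the \emph{bottlenecks}. Number them $1,\dots,m$, let $H$ be the matrix with rows $a_1,\dots,a_m$, and put
\[
\V=H\R^n,\qquad d=\dim\V,\qquad \cW=H\R^n_+,\qquad \cU=\V\cap\R^m_+,\qquad z=H\lambda.
\]
All coordinates of $z$ equal one, $z\in\inte\cW$, and $\cW\subseteq\cU$. Also, $d=1$ exactly when $m=1$. The \emph{workload} $W(t)=HQ(t)$ lies in $\cW$ and satisfies
\begin{equation}
W(t+1)-W(t)=u(t)+\bigl(HA(t+1)-z\bigr),\qquad u(t)=z-H\sigma(t)\in\cU. \label{eq:work}
\end{equation}
We give $\V$ the inner product for which $HA-z$ has identity covariance. All lengths, angles, gradients and Laplacians in $\V$ refer to it. The linear function $\ell(w)=\sum_jw_j$ is comparable to $|w|$ on $\cU$.

Since $\lambda$ has positive coordinates, the bottlenecks are the only facets through $\lambda$. Therefore
\begin{equation}
\operatorname{cone}\{\lambda-\sigma:\sigma\in\cG\}=\{x\in\R^n:Hx\ge0\}. \label{eq:tangent}
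\end{equation}
We fix a random schedule $\sigma^\circ$ with mean $\lambda$, independent of the arrivals. It necessarily satisfies $H\sigma^\circ=z$.

\begin{example}\label{ex:line}
\emph{Linear network.} There are $m$ links, each carrying one packet per slot. A packet of input $j=1,\dots,m$ needs link $j$, and a packet of input $0$ needs all links at once. Then $\hat T(r)=\max_j(r_0+r_j)$. If all links are bottlenecks, $\cW=\cU=\R^m_+$.
\end{example}

\section{Properties of the Critical Exponent}

\begin{defn}
A function $f$ on $\inte\cW$ is \emph{monotone} if $f(w)\le f(w')$ whenever $w'-w\in\cU$. A \emph{test function} is a continuous, monotone, subharmonic function on $\inte\cW$ that has a degree $\alpha\ne0$ and is not identically zero. The \emph{critical exponent} is
\[
p=2-\inf\{\alpha:\text{there is a test function of degree }\alpha\}.
\]
\end{defn}

A test function satisfies $f(2w)\ge f(w)$ and
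\begin{equation}
f(z)\bigl(\min_jw_j\bigr)^\alpha\le f(w)\le f(z)\bigl(\max_jw_j\bigr)^\alpha, \label{eq:sandwich}
\end{equation}
so $\alpha f>0$ everywhere. The test function $\ell$ shows that $p\ge1$. To see that $p<\infty$, fix a ball in $\inte\cW$ centered at $z$. For some $\rho<1$, a fraction $c$ of it lies below $\rho z$. If $\alpha<0$, the mean value inequality gives $|f(z)|\ge c\rho^\alpha|f(z)|$, which bounds $\alpha$ from below.

Test functions can be made smooth up to the boundary at an arbitrarily small cost in degree.

\begin{lem}\label{lem:smooth}
Suppose there is a test function of degree $\alpha$, and let $\beta>\alpha$ have the same sign as $\alpha$. Then there is a function $F$ of degree $\beta$, smooth in a neighborhood of $\cW\setminus\{0\}$, such that on $\cW\setminus\{0\}$
\[
\beta F>0,\qquad \Delta F>0,\qquad \partial_uF>0\quad\text{for all }u\in\cU\setminus\{0\}.
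\]
\end{lem}

The proof is in Appendix \ref{app:smooth}.

\begin{thm}\label{thm:values}
a) If $d=1$, then $p=1$.

b) If $d=2$ and the cones $\cW$ and $\cU$ have angles $\xi$ and $\eta$, then
\[
p=1+\frac{\pi-\eta}{\xi}.
\]

c) If all entries of $\Sigma$ are nonnegative, then $p\le d$.
\end{thm}

\begin{IEEEproof}
a) On a half-line a test function is convex and increasing, so its degree is at least one.

b) Use polar coordinates in which $\cW=\{0\le\theta\le\xi\}$, and write a function given by Lemma \ref{lem:smooth} as $F=\pm\rho^\beta e^{\beta\psi(\theta)}$. Its gradient has direction $\omega=\theta+\arctan\psi'$, and
\[
\Delta F=\beta F\rho^{-2}\bigl(\psi''+\beta(1+\psi'^2)\bigr).
\]
Hence $\omega'>1-\beta$. The gradient stays in the dual cone of $\cU$, whose angle is $\pi-\eta$. So $(1-\beta)\xi<\pi-\eta$.

Conversely, let $\beta\ne0$ and $0\le(1-\beta)\xi\le\pi-\eta$. The harmonic function $\beta^{-1}\rho^\beta\cos(\beta\theta-\omega_0)$ has gradient direction $\omega_0+(1-\beta)\theta$. For a suitable $\omega_0$ this stays in the dual cone, and we have a test function.

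c) The dual cone $\cU^*$ is generated by the gradients $\nabla w_j=H\Sigma a_j$, which lie in $\cW$. The inward normals of $\cU^*$ lie in $\cU$. With $F$ as in Lemma \ref{lem:smooth}, the divergence theorem on $\cU^*\cap\{1\le|w|\le2\}$ therefore gives
\[
0<\int\Delta F\le(2^{\beta+d-2}-1)\int_{\cU^*\cap\{|w|=1\}}\beta F.
\]
Thus $\beta>2-d$.
\end{IEEEproof}

In case b), $2-p$ is the parameter of Varadhan and Williams \cite{VW} for Brownian motion in $\cW$ reflected along the edges of $\cU$. The condition $p<2$ reads $\xi+\eta>\pi$.

\section{Busy Cycles - Necessity}

\begin{thm}\label{thm:nec}
We have $B(\epsilon)\ge\epsilon^{-p+o(1)}$. If $p>2$ and $\epsilon=0$, then $|Q(t)|\to\infty$ almost surely under every causal policy.
\end{thm}

\begin{IEEEproof}
Take $F$ from Lemma \ref{lem:smooth} with $\beta$ as close to $2-p$ as desired, and with $\beta<0$ if $p>2$. In (\ref{eq:work}), $u(t)$ is chosen before the arrival and has finitely many possible values. The remaining term is bounded, has mean $-\epsilon z$, and has second moment matrix $I+O(\epsilon)$. For large $\rho=|W(t)|$, Taylor's formula bounds the conditional mean increment of $F(W(t))$ from below by
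\[
\rho^{\beta-1}(c-C\epsilon-C/\rho)\quad\text{if }u(t)\ne0,\qquad
\rho^{\beta-2}(c-C\epsilon\rho-C/\rho)\quad\text{if }u(t)=0.
\]
Call $\ell(W(t))$ the \emph{level}. There are thus constants $R_0$ and $\delta$ such that, under every causal policy, $F(W(t))$ is a submartingale while the level is in $[R_0,R]$, where $R=\delta/\epsilon$. We take $R_0$ larger than twice the largest possible change of level in a slot. Note that $|F|$ is comparable to $\ell^\beta$.

Let $\epsilon>0$ be small, and consider a policy whose busy cycle has finite mean. The variable $\ell(HA-z)$ has mean zero and positive variance, and $\ell(u(t))\ge0$. So for any fixed $R_1$, a suitable run of arrivals brings the level to $R_1$ within the first cycle, with probability at least $c$.

If $\beta>0$ and $R_1$ is large, optional stopping shows that the level then exceeds $R$ before falling below $R_0$ with probability at least $cR^{-\beta}$.

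If $\beta<0$, then $-F$ is a positive supermartingale. Starting from level $x$, the probability of leaving $[R_0,R]$ downwards is at most $C(x/R_0)^\beta$. For large $R_1$ the level therefore exceeds $R$ with probability at least $c$. Moreover, after each descent from $R$ to $R/2$ it returns above $R$ within the same cycle, except with conditional probability at most $CR^\beta$.

In both cases the cycle contains on average at least $cR^{-\beta}$ descents from $R$ to $R/2$. The process $\ell(W(t))+m\epsilon t$ is a submartingale with bounded increments, so each descent has conditional mean duration at least $R/(2m\epsilon)$. Hence $B(\epsilon)\ge c\epsilon^{\beta-2}$.

Now let $\epsilon=0$ and $\beta<0$. The level dominates a nondegenerate centered random walk, so it is unbounded. From level $x$, the probability that it ever falls below a given $y\ge R_0$ is at most $C(x/y)^\beta$. Hence it tends to infinity.
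\end{IEEEproof}

\section{Busy Cycles - Sufficiency}

We prove the matching bound without constructing a policy. If all policies were slow, a rescaling of the optimal value function would produce a test function of degree less than $2-p$. The passage to the limit is contained in the next lemma. Its first-order part removes the directions in $\ker H$, and its second-order part gives subharmonicity.

\begin{lem}\label{lem:limit}
Let $s\in\{1,-1\}$ and $R_N\to\infty$. Let $g_N:\N^n\to\R$ be such that $sg_N$ is nondecreasing, and suppose that the functions $G_N(x)=g_N(\lfloor R_Nx\rfloor)$ are uniformly bounded on compact sets. Suppose also that, uniformly in $q\ge q_0\one$ and $\sigma\in\cG$,
\begin{equation}
\E\, g_N\bigl(q+s(A-\sigma)\bigr)\ge g_N(q)-o(R_N^{-2}). \label{eq:sub}
\end{equation}
Then a subsequence of $G_N$ converges in $L^1_{\rm loc}((0,\infty)^n)$ to a function $g(Hx)$. In the sense of distributions on $\inte\cW$, we have $\Delta g\ge0$ and $s\,\partial_ug\ge0$ for $u\in\cU$.
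\end{lem}

\begin{IEEEproof}
Bounded functions that are monotone in each coordinate have locally bounded variation, with a uniform bound. So a subsequence converges in $L^1_{\rm loc}$ to some $G$. For smooth $\varphi\ge0$ with compact support in $(0,\infty)^n$, (\ref{eq:sub}) gives
\begin{equation}
\int G_N(x)\Bigl[\E\,\varphi\Bigl(x-\frac{s(A-\sigma)}{R_N}\Bigr)-\varphi(x)\Bigr]dx\ge-o(R_N^{-2}). \label{eq:weak}
\end{equation}
Multiplying by $R_N$ and passing to the limit, we find $s\,\partial_{\lambda-\sigma}G\ge0$ for all $\sigma\in\cG$. By (\ref{eq:tangent}), $s\,\partial_vG\ge0$ whenever $Hv\ge0$. In particular, the derivatives of $G$ along $\ker H$ vanish. The map $H$ sends $(0,\infty)^n$ onto $\inte\cW$ with convex fibers, so $G=g\circ H$ almost everywhere, and $s\,\partial_ug\ge0$ for $u\in\cU$.

Next average (\ref{eq:weak}) over $\sigma=\sigma^\circ$. The first-order term vanishes. Multiplying by $R_N^2$, we obtain $\E\,\partial^2_{A-\sigma^\circ}G\ge0$. Since $H(A-\sigma^\circ)=HA-z$ has identity covariance, this says $\Delta g\ge0$.
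\end{IEEEproof}

Consider a nondecreasing function $V:\N^n\to\R$ and a number $\kappa\ge0$ such that
\begin{equation}
V(q)\le\kappa+\E\,V(q-\sigma+A),\qquad q\ge q_0\one,\quad\sigma\in\cG. \label{eq:dp}
\end{equation}
Write $M_k=V(2^k\one)$ and $D_k=M_{k+1}-M_k+\kappa4^k$.

\begin{lem}\label{lem:growth}
Let $\alpha<2-p$, $\alpha\ne0$. For all sufficiently large $K$, every pair $(V,\kappa)$ as above has the following property: for each $k\ge K$ there is $j\in\{1,\dots,K\}$ with $D_{k+j}\ge2^{\alpha j}D_k$.
\end{lem}

\begin{IEEEproof}
The assertion becomes weaker as $K$ grows. If it fails, then for every $N$ there are $V$, $\kappa$ and $k\ge N$ with
\[
D_{k+j}<2^{\alpha j}D_k,\qquad j=1,\dots,N.
\]
Then $D_k>0$. The case $j=N$ gives $\kappa4^k/D_k\le2^{(\alpha-2)N}$, which tends to zero. Put $R_N=2^k$ and $g_N=(V-M_k)^+/D_k$. By (\ref{eq:dp}), these functions satisfy (\ref{eq:sub}) with $s=1$. Along a subsequence, $g_N(2^jR_N\one)$ converges for every $j\ge0$ to a number $c_j$, and
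\[
c_0=0,\qquad c_1=1,\qquad 0\le c_{j+1}-c_j\le2^{\alpha j}.
\]
Let $g$ be a limit given by Lemma \ref{lem:limit}. Define $h(w)=\int g(w+Hy)\varphi(y)\,dy$, where $\varphi$ is a smooth probability density with compact support in $(0,1/2)^n$. Then $h$ is smooth, nonnegative, monotone and subharmonic. For $x\in(0,\infty)^n$ it satisfies
\[
h(Hx)\le c_j\quad\text{if }x\le(2^j-\tfrac12)\one,\qquad h(Hx)\ge c_j\quad\text{if }x\ge2^j\one.
\]
Thus, locally uniformly in $w\in\inte\cW$, the value $h(\rho w)$ is zero for small $\rho$ and at least one for large $\rho$. Put $\bar c=0$ if $\alpha>0$, and $\bar c=\lim_jc_j$ if $\alpha<0$. In both cases $h-\bar c$ has constant sign, and $h(\rho w)-\bar c=O(\rho^\alpha)$ as $\rho\to\infty$.

Choose $\beta\in(\alpha,2-p)$ of the same sign as $\alpha$. The integral
\[
f(w)=\int_0^\infty\bigl(h(\rho w)-\bar c\bigr)\rho^{-\beta-1}\,d\rho
\]
converges locally uniformly and defines a test function of degree $\beta$. This contradicts the definition of $p$.
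\end{IEEEproof}

\begin{thm}\label{thm:suf}
We have $B(\epsilon)=\epsilon^{-p+o(1)}$. If $p<2$ and $\epsilon=0$, there is a causal policy under which the system is almost surely empty infinitely often.
\end{thm}

\begin{IEEEproof}
For $\epsilon>0$, let $V(q)$ be the infimum over causal policies of the mean time to reach $0$ from $q$. It is nondecreasing in $q$. If independent copies of $\sigma^\circ$ are offered, then
\begin{equation}
\E\bigl[|Q(t+1)|^2-|Q(t)|^2\bigm|Q(t)\bigr]\le C-2\epsilon\lambda\cdot Q(t), \label{eq:foster}
\end{equation}
and $0$ can be reached from every state. So $V$ is finite by Foster's criterion. Since $V$ is nondecreasing and $A^\epsilon\le A$, the dynamic programming inequality implies (\ref{eq:dp}) with $\kappa=1$. Fix $\alpha<2-p$, $\alpha\ne0$, and take $K$ from Lemma \ref{lem:growth} with $2^K\ge q_0$.

There is a constant $C_1$ such that, for $2^k\ge C_1/\epsilon$, the right side of (\ref{eq:foster}) is at most $-1$ outside $[0,2^k]^n$. This box is then reached from $2^{k+1}\one$ in mean time at most $n4^{k+1}$, so $D_k\le C4^k$. Apply Lemma \ref{lem:growth} repeatedly, starting at $K$ and stopping at the first index reached with $2^k\ge C_1/\epsilon$. This index satisfies $2^k\le C/\epsilon$, and so
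\begin{equation}
D_K\le2^{-\alpha(k-K)}D_k\le C\epsilon^{\alpha-2}. \label{eq:DK}
\end{equation}

From the state $2^K\one$, serve one packet per slot until the system is empty or a packet arrives. The first outcome has probability at least $c=\Pr(A=0)^{n2^K}$. In the second, the backlog is at most $2^{K+1}\one$. Hence $M_K\le\kappa n2^K+(1-c)M_{K+1}$, which gives
\begin{equation}
cM_{K+1}\le\kappa n2^K+D_K. \label{eq:bottom}
\end{equation}
Since $B(\epsilon)\le1+M_K$, (\ref{eq:DK}) and (\ref{eq:bottom}) yield $B(\epsilon)\le C\epsilon^{\alpha-2}$. Together with Theorem \ref{thm:nec}, this proves the first claim.

Now let $\epsilon=0$ and $p<2$. Let $V(q)$ be the infimum of the probability of never reaching $0$ from $q$. It is nondecreasing and satisfies (\ref{eq:dp}) and (\ref{eq:bottom}) with $\kappa=0$. Use Lemma \ref{lem:growth} with $\alpha>0$. Since $D_k\le1$ for all $k$, we must have $D_K=0$, and then $M_{K+1}=0$. This holds for all large $K$, so $V\equiv0$. From every state, some policy therefore reaches $0$ within some finite horizon with probability at least $1/2$. Running such policies one after another proves the second claim.
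\end{IEEEproof}

We compare this with the epoch-based policy of \cite{GPLT}. At the start of an epoch that policy takes the backlog $k$ and evacuates it in $\bar T^*(k)$ slots, leaving new arrivals for the next epoch. An epoch with $k=0$ lasts one slot.

\begin{thm}\label{thm:epoch}
Let $d\ge2$. Under the epoch-based policy the mean busy cycle is at least $e^{c/\epsilon}$ for small $\epsilon>0$. For $\epsilon=0$ the system is almost surely empty only finitely often.
\end{thm}

\begin{IEEEproof}
Let $T_i$ be the epoch lengths. Given $T_i=T$, the next length is at least
\[
Y_T=\max_{j\le m}a_j\cdot(A^\epsilon_1+\dots+A^\epsilon_T),
\]
where the summands are the arrivals of the epoch. Put $Z_T=\sqrt{Y_T}-\sqrt T$. Since $|Z_T|\le|Y_T-T|/\sqrt T$, Hoeffding's inequality shows that $Z_T$ has uniformly subgaussian tails for $\epsilon\sqrt T\le1$. As $T\to\infty$ and $\epsilon\sqrt T\to0$, it converges in law to half the largest coordinate of a standard Gaussian vector in $\V$. This limit has positive mean because $d\ge2$.

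Hence there are constants $\theta,\delta>0$ and $T_-\ge2$ such that $\E e^{-\theta Z_T}\le1$ for $T_-\le T\le T_+=\lfloor\delta/\epsilon^2\rfloor$. Let $g(T)=e^{-\theta\sqrt T}$. As $Y_T$ is nondecreasing in $T$,
\[
\E[g(T_{i+1})\mid T_i]\le g(T_i)+g(T_+)\qquad\text{whenever }T_i\ge T_-,
\]
where $g(T_+)=0$ if $\epsilon=0$.

Fix $T_*$ with $g(T_*)\le g(T_-)/2$. A run of arrivals with $a_1\cdot A(t)>1$ makes the epochs grow, so with probability at least $c$ a cycle contains an epoch of length at least $T_*$. An empty instant starts an epoch shorter than $T_-$. By optional stopping, the mean number of further epochs until one is shorter than $T_-$ is at least $g(T_-)/(2g(T_+))$. This proves the first claim. If $\epsilon=0$, such an epoch occurs with conditional probability at most $1/2$. So each cycle is infinite with probability at least $c$.
\end{IEEEproof}

\section{Anticipative Policies}

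We recall some standard facts about cones. Let $d\ge2$ and let $\cK\ne\V$ be a closed convex cone with nonempty interior. Let $\Lambda$ be the first Dirichlet eigenvalue of its section by the unit sphere, and $\chi_\cK$ the corresponding eigenfunction, which is bounded and positive inside. Define $p_D(\cK)>0$ by
\[
p_D(\cK)\bigl(p_D(\cK)+d-2\bigr)=\Lambda.
\]
Then $|w|^{p_D(\cK)}\chi_\cK(w/|w|)$ is harmonic in $\inte\cK$ and vanishes on its boundary. The number $p_D(\cK)$ depends continuously on the convex cone, decreases strictly when the cone is enlarged, and equals one for a half-space. For $d=1$ we put $p_D=1$ and $\chi_\cK=1$. We write $p_D=p_D(\cW)$.

\begin{thm}\label{thm:ant}
Suppose that $\cW=\cU$. Then $B^a(\epsilon)=\epsilon^{-p_D+o(1)}$. If $\epsilon=0$ and $p_D<2$, some anticipative policy almost surely empties the system infinitely often. If $\epsilon=0$ and $p_D>2$, then $|Q(t)|\to\infty$ almost surely under every anticipative policy.
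\end{thm}

\begin{IEEEproof}
\emph{a) Time reversal.} Let $Q(0)=0$. Call a time $t$ \emph{clearable} if some sequence of schedules gives $Q(t)=0$. If $s$ is clearable, then by monotonicity $t>s$ is clearable if and only if it is clearable for the system started empty at time $s$. So the clearable times form a renewal process, possibly terminating, with mean spacing $B^a(\epsilon)$. A single anticipative policy empties the system at all of them.

For $x\in\N^n$ and independent copies $A_i^\epsilon$ of $A^\epsilon$, let $v_t(x)$ be the probability that there are $\sigma_1,\dots,\sigma_t\in\cG$ with
\begin{equation}
x+\sum_{i=1}^j(\sigma_i-A^\epsilon_i)\ge0,\qquad j=1,\dots,t. \label{eq:stock}
\end{equation}
This is nondecreasing in $x$, and it decreases with $t$ to a limit $v_\infty(x)$. If $\sigma(i)$ denotes the offered schedules, Lindley's formula gives
\[
Q(t+1)=A(t+1)+\max_{0\le s\le t}\sum_{i=s+1}^t\bigl(A(i)-\sigma(i)\bigr).
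\]
Reversing time, we see that $t+1$ is clearable with probability $\Pr(A^\epsilon=0)v_t(0)$. Likewise, $Q(t+1)\le x$ can be achieved with probability at most $v_t(x)$. By renewal theory,
\begin{equation}
1/B^a(\epsilon)=\Pr(A^\epsilon=0)\,v_\infty(0), \label{eq:renewal}
\end{equation}
and there are almost surely infinitely many clearable times if $\sum_tv_t(0)=\infty$.

\emph{b) Upper bounds for $v_t$.} Let $0<\gamma<p_D$. Choose a convex cone $\cK$ with $\cU\setminus\{0\}\subset\inte\cK$ and $p_D(\cK)>\gamma$. On $\cU$, the function $h(w)=|w|^\gamma\chi_\cK(w/|w|)$ is comparable to $|w|^\gamma$ and satisfies $\Delta h\le-c|w|^{\gamma-2}$. Consider the random walk
\[
X_j=R_0z+Hx+\sum_{i\le j}(z-HA^\epsilon_i),
\]
and let $\tau$ be its exit time from $R_0z+\cU$. Since $H\sigma_i\le z$, (\ref{eq:stock}) implies $\tau>t$. For large $R_0$ and small $\delta$, Taylor's formula shows that $h(X_j)$ has conditional mean increment at most $-c|X_j|^{\gamma-2}$ as long as $j<\tau$ and $|X_j|\le\delta/\epsilon$. It is still positive at time $\tau$.

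For $\epsilon>0$ the walk is unbounded, so optional stopping gives $v_\infty(0)\le C\epsilon^\gamma$. For $\epsilon=0$ and $p_D>2$, take $\gamma=2$. Then $\sum_tv_t(x)\le\E\tau<\infty$ for every $x$. The Borel--Cantelli lemma proves the last claim of the theorem.

\emph{c) Lower bounds for $v_t$.} Let $\gamma>p_D$. We claim that there are integers $K\ge j\ge1$ such that, for all finite $t$ and all $\epsilon$,
\begin{equation}
v_t(2^{k-j}\one)\ge2^{-\gamma j}v_t(2^k\one),\qquad k\ge K. \label{eq:down}
\end{equation}
Choose a closed convex cone $\cK$ with $\cK\setminus\{0\}\subset\inte\cW$, $H\one\in\inte\cK$ and $p_D(\cK)<\gamma$. Fix $j$, and suppose that (\ref{eq:down}) fails along a sequence of triples $(k,t,\epsilon)$ with $k\to\infty$. For $x\ge q_0\one$ and $\sigma\in\cG$ we have
\[
v_t(x)\ge v_{t+1}(x)\ge\E\,v_t(x+\sigma-A^\epsilon)\ge\E\,v_t(x+\sigma-A).
\]
So Lemma \ref{lem:limit} applies with $s=-1$, $R_N=2^k$ and $g_N=-\min\{v_t/v_t(2^k\one),1\}$. Let $h$ be the superharmonic representative of $-g$. It is nonnegative and equals one on $H\one+\inte\cW$. This set contains all points of $\cK$ with $|w|\ge C$. The minimum principle therefore gives
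\[
h(w)\ge c|w|^{p_D(\cK)}\chi_\cK(w/|w|),\qquad w\in\cK,\quad 0<|w|\le C,
\]
with constants independent of $j$ and of the sequence. On the other hand, $h(Hx)\le2^{-\gamma j}$ for almost all $x\in(0,2^{-j})^n$. For large $j$ the two bounds contradict each other near $x=2^{-j-1}\one$. This proves (\ref{eq:down}).

If the $\sigma_i$ in (\ref{eq:stock}) are independent copies of $\sigma^\circ$, each coordinate is a random walk with bounded steps and drift at least $c\epsilon$. The probability that it falls $R$ below its starting point by time $t$ is at most $\min\{Ct/R^2,e^{-c\epsilon R}\}$. Hence $v_t(R\one)\ge1/2$ for $R\ge C\min\{\sqrt t,1/\epsilon\}$. An initial run of $n2^K$ slots without arrivals shows that $v_t(0)\ge c\,v_t(2^K\one)$. Iterating (\ref{eq:down}) between these two scales, we obtain
\[
v_t(0)\ge c\max\{t^{-1/2},\epsilon\}^\gamma,\qquad t\ge1.
\]
With (\ref{eq:renewal}) and part b), this gives the exponent of $B^a$. If $p_D<2$ we may take $\gamma<2$, and then $\sum_tv_t(0)=\infty$ for $\epsilon=0$.
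\end{IEEEproof}

We can now say exactly when anticipation changes the exponent.

\begin{thm}\label{thm:gap}
Suppose that $\cW=\cU$. If $a_1,\dots,a_m$ are linearly independent, then $p=p_D$. Otherwise $p>p_D$.
\end{thm}

The proof is in Appendix \ref{app:gap}.

\begin{example}
In Example \ref{ex:line}, let the arrivals be independent Bernoulli variables with rates $\lambda_0\in(0,1)$ and $\lambda_j=1-\lambda_0$. They all have the same variance, and $p=p_D$. For $m=2$ we have $\xi=\eta=2\pi/3$, so $B(\epsilon)=\epsilon^{-3/2+o(1)}$. For $m=3$ the section of $\cW$ is the spherical triangle with three angles $2\pi/3$. Its eigenvalue is $5.159\ldots$ \cite{DS}, so $p=1.82\ldots$.

For general $m$, the exit time of Brownian motion from $\cW$ is the time at which one of $m$ Brownian pursuers on a line, all starting on the same side, catches a Brownian target \cite{BG}. This time has finite mean for $m\ge4$ \cite{RT}, and its tail is of order $t^{-p_D/2}$ \cite{DeB}. So $p>2$ for $m\ge4$. Thus the fully loaded network can be emptied infinitely often if and only if it has at most three links.
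\end{example}

\section{Application: The Input-Queued Switch}

An $N\times N$ switch has one queue for each pair of an input port and an output port, and its schedules are the partial matchings. By the Birkhoff--von Neumann theorem, $\hat T(r)$ is the largest row or column sum of the matrix $r$. The bottlenecks are the ports that $\lambda$ loads fully.

\begin{thm}
a) In an $N\times N$ switch with $N\ge2$, under \ref{SA1} and \ref{SA2},
\[
B(\epsilon)/B^a(\epsilon)=\epsilon^{-(p-p_D)+o(1)},
\]
and $p>p_D$ if and only if all $2N$ ports are bottlenecks.

b) In a $2\times2$ switch there are i.i.d.\ arrivals of load one for which, almost surely, some anticipative policy empties the system infinitely often, while the backlog tends to infinity under every causal policy.
\end{thm}

\begin{IEEEproof}
a) If some port is not a bottleneck, the total rate is less than $N$. Then some input port and some output port are not bottlenecks, so each bottleneck has a queue that uses no other bottleneck. Thus $H$ contains an identity matrix, its rows are independent, and $\cW=\cU=\R^m_+$.

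If all ports are bottlenecks, the rows of $H$ are dependent, since the row sums and the column sums of a matrix have the same total. The cone $\cU$ consists of the pairs of nonnegative vectors $(x,y)$ with equal totals. A nonzero pair is the workload of the matrix $(x_iy_j/\sum_kx_k)$, so again $\cW=\cU$. Theorems \ref{thm:suf}, \ref{thm:ant} and \ref{thm:gap} give the claim.

b) Let $0\le\varrho<1$. In each slot, with probability $\varrho$ the arrivals to the four queues equal one common fair bit. Otherwise they are independent fair bits. Describe a workload by the total backlog $s$, the difference $x$ of the row sums, and the difference $y$ of the column sums. Then $\cW=\{s\ge\max\{|x|,|y|\}\}$. The arrival increments of $s,x,y$ are uncorrelated, with variances $1+3\varrho$, $1-\varrho$ and $1-\varrho$. In orthonormal coordinates, therefore,
\[
\cW=\Bigl\{\sqrt{\tfrac{1+3\varrho}{1-\varrho}}\;s'\ge\max\{|x'|,|y'|\}\Bigr\}.
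\]
For $\varrho=0$ this is a proper subset of the right-angled wedge $\{s'\ge|x'|\}$, whose exponent is $2$. As $\varrho\to1$ it increases to a half-space. So there is $\varrho_0\in(0,1)$ with $p_D=2$ at $\varrho_0$ and $p_D<2$ for $\varrho>\varrho_0$.

At $\varrho_0$ we have $p>2$ by part a), so Lemma \ref{lem:smooth} provides a function $F$ of negative degree. By compactness and homogeneity, the inequality $\Delta F>0$ survives a small change of the covariance. Hence $p_D<2<p$ for $\varrho$ slightly above $\varrho_0$. Theorems \ref{thm:nec} and \ref{thm:ant} complete the proof.
\end{IEEEproof}

\appendices

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

If $d=1$, then $\beta>1$ and we take $F=w^\beta$. Let $d\ge2$, and let $f$ be a test function of degree $\alpha$.

\emph{a) A barrier.} Put $S(w)=\sum_jw_j^{3/2}$ and $b_\alpha=S^{2\alpha/3}/\alpha$. This function is monotone and has degree $\alpha$. In $\inte\cU$,
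\begin{equation}
\Delta b_\alpha=\frac23S^{2\alpha/3-1}\Bigl(\frac34\sum_j\frac{|\nabla w_j|^2}{\sqrt{w_j}}+\Bigl(\frac{2\alpha}3-1\Bigr)\frac{|\nabla S|^2}{S}\Bigr). \label{eq:barrier}
\end{equation}
On the unit sphere this tends to $+\infty$ as $\min_jw_j\to0$, uniformly for bounded $\alpha$. So $b_\alpha$ is subharmonic where $\min_jw_j<2\delta|w|$, for some $\delta>0$. By (\ref{eq:sandwich}), there is $K>0$ such that $f>Kb_\alpha$ where $\min_jw_j\ge\delta|w|$. (Take $K$ small if $\alpha>0$ and large if $\alpha<0$.) Hence $\max\{f,Kb_\alpha\}$ is a test function. Replacing $f$ by it and using (\ref{eq:sandwich}) again, we may assume that
\[
c_1\ell^\alpha\le|f|\le c_2\ell^\alpha
\]
with positive constants $c_1,c_2$.

\emph{b) Extension to a wider cone.} Fix $\gamma\in(\alpha,\beta)$ and a large number $L$. Let $\varphi$ be a smooth probability density with compact support in $\inte\cW$, and put
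\[
f_1(w)=\int f(w+y)\varphi(y)\,dy+\delta'e^{\ell(w)}.
\]
This function is smooth near $\cW$. If $\delta'>0$ is small and $\varphi$ is supported close to the origin, then on $\{w\in\cW:1/L\le\ell(w)\le L\}$
\begin{equation}
\alpha f_1>0,\qquad \tfrac12c_1\ell^\alpha<|f_1|<2c_2\ell^\alpha,\qquad\Delta f_1>0,\qquad\partial_uf_1>0\quad(u\in\cU\setminus\{0\}). \label{eq:f1}
\end{equation}
By compactness, (\ref{eq:f1}) remains true for slightly wider convex cones $\cW'$ and $\cU'$, which contain $\cW\setminus\{0\}$ and $\cU\setminus\{0\}$ in their interiors. On $\cW'\setminus\{0\}$ define
\[
F_1(w)=\max\bigl\{\rho^\gamma\bigl(f_1(w/\rho)-1\bigr):\ 1/L\le\ell(w)/\rho\le L\bigr\}.
\]
This function is continuous and has degree $\gamma$.

For $\ell(w)=1$, the expression being maximized lies between the two functions $\operatorname{sgn}(\alpha)\,c'\rho^{\gamma-\alpha}-\rho^\gamma$ with $c'=c_1/2$ and $c'=2c_2$. If $\alpha>0$, both have positive maxima, tend to $0$ as $\rho\to0$, and tend to $-\infty$ as $\rho\to\infty$. If $\alpha<0$, both are negative and tend to $-\infty$ at both ends. So if $L$ was chosen large enough in terms of $c_1,c_2,\alpha,\gamma$, then $\gamma F_1>0$ and the maximum is never attained at an endpoint.

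Consequently, at each point of $\inte\cW'$ the function $F_1$ is touched from below by one of the smooth functions $\rho^\gamma(f_1(\cdot/\rho)-1)$. By (\ref{eq:f1}), $F_1$ is subharmonic and is nondecreasing in the directions of $\cU'$.

\emph{c) Smoothing.} Average $F_1(Ow)$ over rotations $O$ close to the identity, with a smooth density. The result $F_2$ has degree $\gamma$, satisfies $\gamma F_2>0$, and is smooth and subharmonic near $\cW\setminus\{0\}$. We have $\partial_uF_2\ge0$ for all $u$ in a neighborhood of $\cU\setminus\{0\}$, and $\nabla F_2\ne0$ by Euler's identity. Hence $\partial_uF_2>0$ for $u\in\cU\setminus\{0\}$. Finally, $F=\operatorname{sgn}(\gamma)|F_2|^{\beta/\gamma}$ is a function of $F_2$ with positive first and second derivatives. It has all the required properties. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\emph{a) Independent constraints.} Here $\cW=\cU=\R^m_+$, and both exponents depend only on the positive definite matrix $\Gamma=H\Sigma H^\top$, up to a scalar factor. We realize $\Gamma$ in a system in which anticipation is useless.

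The convex cone generated by the matrices $vv^\top$, $v\in\mathbb Z^m$, is dense in the positive semidefinite cone, so it contains every positive definite matrix. Apply this to $\Gamma-\delta zz^\top$ with small $\delta>0$, and let the integer $M$ bound the absolute values of the coordinates of the vectors used. We obtain a finite sum $\Gamma=\sum_vc_vvv^\top$ with $c_v>0$, in which one of the vectors is $Mz$.

Let the arrival vector be $Mz\pm v$, with a fair sign and with $v$ chosen with probability proportional to $c_v$. Let the schedules be $\{0,\dots,M\}^m$. This system satisfies \ref{SA1}, and it has the same $p$ and $p_D$ as the given one. Offering $Mz$ in every slot minimizes all its queues on every sample path. So $B=B^a$, and Theorems \ref{thm:suf} and \ref{thm:ant} give $p=p_D$.

\emph{b) Dependent constraints: a family of monotone functions.} Now $d\ge2$, so $\alpha_0=2-p_D<1$. We shall construct a test function of degree less than $\alpha_0$. The starting point is suggested by Siegmund's duality between reflection and absorption \cite{Sieg}. For $\alpha<1$ near $\alpha_0$, let $G_\alpha(y)=|y|^{\alpha-d}\chi_\cW(y/|y|)$. Then
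\begin{equation}
\Delta G_\alpha=\bigl((\alpha-d)(\alpha-2)-\Lambda\bigr)|y|^{-2}G_\alpha, \label{eq:G}
\end{equation}
and the coefficient vanishes at $\alpha=\alpha_0$. For $w\in\inte\cW$ define
\[
f_\alpha(w)=-\int_{w+\cW}G_\alpha\quad(\alpha<0),\qquad
f_\alpha(w)=\int_{\cW\setminus(w+\cW)}G_\alpha\quad(0<\alpha<1).
\]
The second integral converges because its domain lies in finitely many slabs of bounded width. In both cases $f_\alpha$ has degree $\alpha$.

The facets of $\cW=\cU$ are the sets $\mathcal F_j=\cW\cap\{w_j=0\}$, since the bottlenecks are facets of $\operatorname{conv}\cG$. Differentiating with respect to the moving boundary, and then using the divergence theorem, we get
\begin{equation}
\partial_uf_\alpha(w)=\sum_{j=1}^m\frac{u_j}{|\nabla w_j|}\int_{w+\mathcal F_j}G_\alpha=-\int_{\cW}\partial_uG_\alpha(w+y)\,dy. \label{eq:grad}
\end{equation}
The facet integrals converge, and the flux at infinity vanishes, because $\alpha<1$. The interior estimates for the harmonic function $G_{\alpha_0}$ give
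\[
|\nabla^kG_\alpha(y)|\le C|y|^{\alpha-d}\operatorname{dist}(y,\partial\cW)^{-k},\qquad k=1,2.
\]
These bounds are integrable over $w+\cW$, locally uniformly in $w$. So we may differentiate (\ref{eq:grad}) once more, and $\Delta f_\alpha(w)=-\int_{w+\cW}\Delta G_\alpha$. Since $|y|\ge c|w|$ on $w+\cW$, (\ref{eq:G}) implies
\begin{equation}
|\Delta f_\alpha(w)|\le C|\alpha-\alpha_0|,\qquad w\in\inte\cW,\quad|w|=1. \label{eq:almost}
\end{equation}

\emph{c) A facet on which monotonicity is strict.} By (\ref{eq:grad}), $f_\alpha$ is monotone. Since $\V\ne\R^m$, some coordinate vector, say the $i$th, is not in $\V$. Therefore every nonzero $u\in\cU$ has $u_j>0$ for some $j\ne i$. Let
\[
\Omega=\{w\in\V:|w|=1,\ w_j>0\text{ for all }j\ne i\},\qquad Z=\Omega\cap\cW.
\]
The set $\Omega$ is open and connected in the sphere, and $Z$ is closed in $\Omega$. The set $\Omega\setminus Z$ is nonempty, because $\mathcal F_i$ is a facet.

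If $w\in Z$, $j\ne i$, and $y$ is in the relative interior of $\mathcal F_j$, then $w+y\in\inte\cW$. So the $j$th facet integral in (\ref{eq:grad}) is positive. These integrals are continuous in $(w,\alpha)$. Hence, for $w\in\inte\cW$ in any fixed compact subset of $Z$ and for all nonzero $\alpha$ near $\alpha_0$,
\begin{equation}
\partial_uf_\alpha(w)\ge c|u|,\qquad u\in\cU. \label{eq:strict}
\end{equation}

\emph{d) Perturbation.} Let $P=\Delta_{\rm sph}+\alpha_0(\alpha_0+d-2)$, where $\Delta_{\rm sph}$ is the Laplacian of the sphere. Thus $\Delta(|w|^{\alpha_0}\psi(w/|w|))=P\psi$ on the sphere. We claim that the restrictions to $Z$ of the functions $P\psi$, $\psi\in C_c^\infty(\Omega)$, are dense in $C_0(Z)$. Indeed, a finite signed measure on $Z$ that annihilates them is a distributional solution of $P\mu=0$ in $\Omega$. It is therefore a real analytic function. It vanishes on the nonempty open set $\Omega\setminus Z$, and hence everywhere. The Hahn--Banach theorem gives the claim.

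Let $J$ be the right side of (\ref{eq:barrier}) at $\alpha=\alpha_0$, restricted to the section of $\inte\cW$. It is defined even if $\alpha_0=0$. It tends to infinity at the boundary, so $(3-J)^+$, extended by zero, belongs to $C_0(Z)$. Approximating this function within one, we find $\psi\in C_c^\infty(\Omega)$ with $J+P\psi\ge2$. The blow-up in (\ref{eq:barrier}) is uniform in $\alpha$, so for all nonzero $\alpha$ near $\alpha_0$,
\begin{equation}
\Delta\bigl(b_\alpha+|w|^\alpha\psi(w/|w|)\bigr)\ge1,\qquad w\in\inte\cW,\quad|w|=1. \label{eq:one}
\end{equation}
Put
\[
f=f_\alpha+\delta\bigl(b_\alpha+|w|^\alpha\psi(w/|w|)\bigr).
\]
Both $f_\alpha$ and $b_\alpha$ are monotone, and (\ref{eq:strict}) holds on the part of the support of $\psi$ inside the cone. So we can fix $\delta>0$ such that $f$ is monotone for all nonzero $\alpha$ near $\alpha_0$. By (\ref{eq:almost}) and (\ref{eq:one}), $\Delta f\ge\delta-C|\alpha-\alpha_0|$ on the section. For nonzero $\alpha$ slightly below $\alpha_0$, $f$ is therefore a test function. Hence $p\ge2-\alpha>p_D$. \hfill\IEEEQED

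\end{document}
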